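\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}

\title{Optimality of Non-Restarting Shiryaev--Roberts Charts\\ for Multiple Deterministic Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider independent observations that switch between two known, mutually absolutely continuous distributions at any number of unknown deterministic times. At each time a chart signals one of the two states or gives no signal. We find the exact trade-off between the long-run frequency of correct signals in an unchanging state and the worst-case expected number of false signals between consecutive changes. A pair of non-restarting Shiryaev--Roberts charts with a growing upper boundary minimises both kinds of false signal simultaneously. It keeps its frequency of correct signals whenever there are $o(T/\log T)$ changes by time $T$. A simultaneous solution also exists for any finite number of states. For a likelihood ratio without atoms and changes at a small rate $\nu$, we find the minimax loss per observation to within $O(\nu^{3/2}\log^4(1/\nu))$, even if a signal is compulsory. Non-restarting CUSUM charts with a fixed threshold never attain the optimal trade-off. For a shift in a normal mean, the CUSUM signals of Lau and Gandy can be improved at every time after the first, under every pattern of changes.
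\end{abstract}

\section{Introduction}
The two standard charts for detecting a change between known distributions differ in one operation. Let $X_1,X_2,\dots$ be independent, each having the in-control distribution $F_0$ or the out-of-control distribution $F_1$, and let $\ell=dF_1/dF_0$. The product $\ell(X_n)\cdots\ell(X_t)$ measures the evidence for a change at time $n$. The cumulative sum (CUSUM) chart of Page (1954) uses the largest of these products. The chart of Shiryaev (1963) and Roberts (1966) uses their sum, which satisfies $V_t=\ell(X_t)(1+V_{t-1})$. Either chart is usually stopped or restarted at its first alarm.

Lau and Gandy (2012) consider processes, such as the performance of a hospital, that cannot be reset and may move in and out of control many times. They use the non-restarting chart
\begin{equation}\label{cusum}
R_t=\min\{\max(R_{t-1}+\log\ell(X_t),0),h\}
\end{equation}
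of Gandy and Lau (2013), later also studied by Marano and Sayed (2020). At each time their procedure signals in-control, signals out-of-control or gives no signal. They prove that it is optimal for the delay until the first correct signal. That criterion does not determine $h$, and it does not count false signals. Their simulations show that a \emph{signal gap}, a range of values in which the chart is silent, reduces both the false and the correct signals. This raises the question that we answer here. If a procedure must signal correctly for a given fraction of the time, how few false signals can it make, whatever the number and positions of the changes?

The answer is the integrated quantile function of the stationary Shiryaev--Roberts statistic. It is attained exactly, in both directions at once, by two Shiryaev--Roberts charts whose upper boundary on the scale of \eqref{cusum} is $\kappa\log t$, with $\kappa>1$. No limit of small error probabilities is taken and no moment condition is needed.

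As an example, let $F_0=N(-\Delta/2,1)$ and $F_1=N(\Delta/2,1)$. Suppose that a process which stays in control must be signalled as such for a fraction $p$ of the time. As $\Delta\to0$, the least worst-case expected number of false signals in an out-of-control period is asymptotic to
\[
\frac{2}{\Delta^2}\int_0^p\frac{du}{\log(1/u)}.
\]
The bound applies to every period, however long it is and whatever changes preceded it.

Section \ref{sec:opt} introduces the criterion, recalls earlier results and states the main theorem, followed by its extension to several states. Section \ref{sec:bound} shows that the logarithmic growth of the boundary cannot be avoided. It then treats changes that occur at a positive rate, and compares the optimum with CUSUM charts. Section \ref{sec:disc} lists some open problems. The proofs are in the appendices.

\section{Optimality}\label{sec:opt}
\subsection{Notation}
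Throughout, $F_0$ and $F_1$ are known, distinct and mutually absolutely continuous. A \emph{pattern} is a deterministic sequence $\theta\in\{0,1\}^{\mathbb N}$. Under $P_\theta$ the observations are independent and $X_t\sim F_{\theta_t}$. We write $P_j$ and $E_j$ when $\theta_t=j$ for all $t$. A \emph{period} of $\theta$ is a maximal interval, finite or infinite, on which $\theta$ is constant. Given a horizon $T$, let $T_j$ be the number of $t\le T$ with $\theta_t=j$, and let $N$ be the number of periods that meet $[1,T]$.

\begin{define}
A signal process is a sequence $Z_t\in\{0,1,\emptyset\}$ in which $Z_t$ is a function of $X_1,\dots,X_t$ and, possibly, of an independent randomisation. The signal is correct if $Z_t=\theta_t$ and false if $Z_t\notin\{\theta_t,\emptyset\}$.
\end{define}

The likelihood ratio against state $j$ is $\ell_j=dF_{1-j}/dF_j$, so that $\ell_0=\ell$ and $\ell_1=1/\ell$.

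\begin{define}
Let $Q_j$ be the left-continuous quantile function, under $P_j$, of
\[
W^j=\sum_{i=1}^\infty\ell_j(X_1)\cdots\ell_j(X_i),
\qquad\text{and let}\qquad
\Lambda_j(p)=\int_0^pQ_j(u)\,du\quad(0<p<1).
\]
\end{define}
The law of $W^j$ is the stationary law of the Shiryaev--Roberts recursion. It is concentrated on $(0,\infty)$ and has no atoms, even for discrete observations (Grincevi\v{c}ius, 1974; see also Appendix 1).

\subsection{Earlier Optimality Results}
Moustakides (1986) proved that CUSUM minimises the delay criterion of Lorden (1971), which conditions on the least favourable observations before the change. Lau and Gandy (2012) extend this to multiple changes. Let $R^L_t$ and $R^U_t$ follow \eqref{cusum} from $0$ and from $h$. For thresholds $k_L,k_U>0$ with $\max(k_L,k_U)\le h\le k_L+k_U$, their signal process is
\begin{equation}\label{LG}
Z^C_t=\begin{cases}1,&R^L_t\ge k_L\\ 0,&R^U_t\le h-k_U\\ \emptyset,&\text{otherwise.}\end{cases}
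\end{equation}

When the change time is deterministic, it is natural to average over the observations before it. Pollak (1985) showed that a Shiryaev--Roberts rule with a random start is then asymptotically minimax for one change. It is not exactly minimax in general (Polunchenko and Tartakovsky, 2010), and Tajer (2026) gives a characterisation of the optimum. The Shiryaev--Roberts rule is exactly optimal for the delay summed over change times (Pollak and Tartakovsky, 2009). Fris\'en and de Mar\'e (1991) derive weighted sums of likelihood ratios from the Neyman--Pearson lemma. These results concern stopping rules and a single change. Our lower bound uses the same averaging over change times, and our upper bound uses Pollak's idea of making all change times equally costly.

For a state that follows a slowly switching Markov chain, Khasminskii and Zeitouni (1996) found the leading term of the Bayes error probability, and Golubev (2000) studied quadratic loss. Gafni, Iyengar and Zeevi (2026) study minimax rates for tracking a mean through multiple changes. To our knowledge, the exact trade-off below has not been found before.

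\subsection{Main Result}
We measure a signal process by its false signals and its correct signals.

\begin{define}
For a signal process $Z$ and a state $j$, let
\[
\M^j(Z)=\sup_{\theta,J}\ \sum_{t\in J}P_\theta(Z_t=j),
\qquad
\A^j(Z)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^TP_j(Z_t=j),
\]
where the supremum is over all patterns $\theta$ and all periods $J$ of $\theta$ whose state is not $j$.
\end{define}
Thus $\M^0(Z)$ is the largest expected number of in-control signals in an out-of-control period. For $p_0,p_1\in(0,1)$, consider the problem
\begin{equation}\label{problem}
\begin{cases}
\M^0(Z)\to\min,\quad \M^1(Z)\to\min\\
\A^0(Z)\ge p_0,\quad \A^1(Z)\ge p_1.
\end{cases}
\end{equation}
Fix $\kappa>1$, $0<\eta<\kappa-1$ and an integer $t_0\ge2$. Define the charts and thresholds
\[
V^j_t=\ell_j(X_t)\bigl(1+\min\{V^j_{t-1},t^\kappa\}\bigr),\quad V^j_0=\infty,
\qquad c^j_t=Q_j\bigl(p_j(1-t^{-\eta})\bigr),
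\]
and the signal process
\[
Z^*_t=\begin{cases}
0,&t\ge t_0,\ V^0_t\le c^0_t,\ V^1_t>c^1_t\\
1,&t\ge t_0,\ V^1_t\le c^1_t,\ V^0_t>c^0_t\\
\emptyset,&\text{otherwise.}
\end{cases}
\]
A state is signalled when there is little evidence that the process has left it.

\begin{thm}\label{main}
For $j\in\{0,1\}$ and every sufficiently large $t_0$, the following hold.
\begin{enumerate}
\item[(a)] Every signal process with $\A^j(Z)\ge p_j$ has $\M^j(Z)\ge\Lambda_j(p_j)$.
\item[(b)] $\A^j(Z^*)=p_j$ and $\M^j(Z^*)=\Lambda_j(p_j)$. Hence $Z^*$ solves \eqref{problem}.
\item[(c)] There is a constant $C$ such that, for every pattern and every $T\ge2$,
\[
E_\theta\#\{t\le T:Z^*_t=\theta_t=j\}\ \ge\ p_jT_j-\sum_{t\le T}t^{-\eta}-CN\log T.
\]
\end{enumerate}
\end{thm}
Appendix 1 contains the proof.

The constraints in \eqref{problem} involve only the two constant patterns, as average run length constraints do. Part (c) shows that nothing is lost by imposing them under every pattern with $N=o(T/\log T)$. With $\kappa=3$ and $\eta=1$, the shortfall in correct signals is $O(N\log T)$. The proof of (a) uses only patterns with at most one change. Allowing arbitrarily many changes therefore adds nothing to the optimal number of false signals per period.

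\subsection{More Than Two States}
Now let $F_0,\dots,F_{K-1}$ be known, distinct and mutually absolutely continuous. Patterns, signal processes, $\M^j$ and $\A^j$ are defined as before. A brief visit to a third state may now make a change harder to see. For a word $e=(l;w_1,\dots,w_d)$ of states, with $l\ne j$ and $d\ge0$, put
\[
W^{j,e}=\sum_{i=1}^\infty\ \prod_{s=1}^i\frac{dF_l}{dF_j}(X_s)\prod_{s=1}^d\frac{dF_{w_s}}{dF_j}(X_{i+s}).
\]
Here the observations are listed backwards in time: the process leaves $j$, passes through $w_d,\dots,w_1$ and then stays in $l$. For a non-negative variable $W$ with quantile function $Q_W$ under $P_j$, write $\Lambda(W,p)=\int_0^pQ_W(u)\,du$. Let $\bar\Lambda_j(p)$ be the supremum of $\Lambda(W,p)$ over all finite convex combinations $W$ of the $W^{j,e}$.

\begin{thm}\label{many}
Let $p_0,\dots,p_{K-1}\in(0,1)$. Each $\bar\Lambda_j(p_j)$ is finite, and $\A^j(Z)\ge p_j$ implies $\M^j(Z)\ge\bar\Lambda_j(p_j)$. There is one randomised signal process that, for all $j$, has $\M^j(Z)=\bar\Lambda_j(p_j)$ and
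\[
E_\theta\#\{t\le T:Z_t=\theta_t=j\}\ge p_jT_j-o(T)-CN\log T,
\]
where neither $C$ nor the $o(T)$ term depends on the pattern.
\end{thm}
This is proved in Appendix 2.

\section{Upper Boundary}\label{sec:bound}
We return to two states and examine the roles of the upper boundary and the signal gap.

\subsection{Growth of the Boundary}
A higher boundary makes a chart slower to resume signalling after a change. The next result shows that any procedure with finitely many false signals per period has a logarithmic delay. The process $Z^*$ approaches the best constant as $\kappa\downarrow1$.

\begin{prop}\label{recovery}
Suppose that $I_j=-E_j\log\ell_j(X_1)$ is finite. Let $0<\varepsilon<1$, and let $\theta(n)$ be the pattern that equals $1-j$ before time $n$ and $j$ from then on.
\begin{enumerate}
\item[(a)] If $\M^j(Z)<\infty$ then, as $T\to\infty$,
\[
\frac1T\sum_{n=1}^TP_{\theta(n)}\bigl(Z_{n+a-1}=j\text{ for some }1\le a\le(1-\varepsilon)I_j^{-1}\log n\bigr)\to0.
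\]
\item[(b)] If $a_n=\lceil(\kappa+\varepsilon)I_j^{-1}\log n\rceil$, then $\liminf_nP_{\theta(n)}(Z^*_{n+a_n-1}=j)\ge p_j$.
\end{enumerate}
\end{prop}
The proof is at the end of Appendix 1.

\subsection{Fixed Boundaries and the Signal Gap}
A fixed boundary is appropriate when changes may occur at a positive rate $\nu$. Following Chow (1970), charge $1$ for a false signal and $\lambda\in(0,1/2]$ for no signal. Let $\mathbf R_T(Z)$ be the largest expected loss per observation up to time $T$, over patterns with at most $\nu T$ changes. Put $\Psi(x,y)=\min\{x,y,\lambda(x+y)\}$ and
\[
G(\pi)=\sum_{j=0}^1E_j\Psi\Bigl(\pi_j,\frac\nu2W^j\Bigr),\qquad G^*=\max_\pi G(\pi),
\]
where $\pi=(\pi_0,\pi_1)$ is a probability vector. For $q_j=\nu/(2\pi_j)$, define
\begin{equation}\label{soft}
U_t=\ell(X_t)\frac{q_0+U_{t-1}}{1+q_1U_{t-1}},\quad U_0=1,\qquad
Z^\pi_t=\begin{cases}0,&U_t\le\lambda/(1-\lambda)\\ 1,&U_t>(1-\lambda)/\lambda\\ \emptyset,&\text{otherwise.}\end{cases}
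\end{equation}
This is a form of the usual two-state hidden Markov filter. On the logarithmic scale it is \eqref{cusum} with both boundaries smoothed, a distance $h=\log(4\pi_0\pi_1/\nu^2)$ apart.

\begin{thm}\label{rate}
Suppose that $\ell(X_1)$ has no atoms. There are $C,\nu_0>0$, depending only on $F_0$ and $F_1$, with the following property. For all $0<\nu\le\nu_0$ and $0<\lambda\le1/2$ there is a $\pi$ such that
\[
G^*-C\nu^{3/2}\log^4\frac1\nu\ \le\ \liminf_{T\to\infty}\inf_Z\mathbf R_T(Z)
\ \le\ \limsup_{T\to\infty}\mathbf R_T(Z^\pi)\ \le\ G^*+C\nu^{3/2}\log^4\frac1\nu.
\]
\end{thm}
The proof is in Appendix 3. The excess loss of \eqref{soft} per permitted change thus tends to zero at a polynomial rate. When $\lambda=1/2$ the gap is closed, and the theorem gives the minimax frequency of errors for procedures that must always signal.

\subsection{Implications for CUSUM Charts}
We now compare CUSUM charts with the optimum.

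\begin{thm}\label{compare}
In (a) and (b), let $R_t$ follow \eqref{cusum} from a fixed finite value, with $h$ replaced by a non-decreasing sequence $h_t\in(0,\infty]$. Fix $k\ge0$, and let $Z$ signal $0$ exactly when $R_t\le k$.
\begin{enumerate}
\item[(a)] If $h_t$ is bounded, then $\M^0(Z)=\infty$. Otherwise $0<\A^0(Z)<1$ and $\M^0(Z)>\Lambda_0(\A^0(Z))$.
\item[(b)] Let $F_0=N(-\Delta/2,1)$, $F_1=N(\Delta/2,1)$ and $I=\Delta^2/2$. Let $h_t\to\infty$ and $k=-\log(1-p)$, where $0<p<1$. As $\Delta\to0$, we have $\A^0(Z)\to p$,
\[
I\Lambda_0(p)\to\int_0^p\frac{du}{\log(1/u)}
\qquad\text{and}\qquad
\liminf I\,\M^0(Z)\ge\log\frac1{1-p}-\frac p2.
\]
\item[(c)] Suppose that $\log\ell(X_1)$ has a strictly positive density on $\mathbb R$, as it does for a shift in a normal mean. For each signal process \eqref{LG} there are $\varepsilon>0$ and a signal process $Z'$ such that, for every pattern and every $t\ge2$,
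\begin{align*}
P_\theta(Z'_t\text{ is correct})&\ge P_\theta(Z^C_t\text{ is correct})+\varepsilon,\\
P_\theta(Z'_t\text{ is false})&\le P_\theta(Z^C_t\text{ is false})-\varepsilon.
\end{align*}
\end{enumerate}
\end{thm}
The proof is in Appendix 4. The two expressions in (b) take the following values.
\begin{center}
\begin{tabular}{lcccc}
$p$&0.1&0.5&0.9&0.99\\\hline
Optimum&0.032&0.379&1.776&4.033\\
CUSUM, at least&0.055&0.443&1.853&4.110
\end{tabular}
\end{center}
They differ by a few per cent when signals are nearly always required. Their ratio is at least $\frac12\log(1/p)$, so it is unbounded as the user becomes more cautious. Part (c) is compatible with the theorem of Lau and Gandy, whose criterion concerns the first signal after the least favourable past.

\section{Discussion}\label{sec:disc}
We have found the least number of false signals per period that is compatible with a given frequency of correct signals. The signal gap makes an exact solution possible, because it allows the decision to signal each state to be optimised separately. The results assume independent observations and known distributions. They do not cover change times that react to past observations.

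Three questions remain. Theorem \ref{rate} has a remainder, and we do not know the exact minimax loss at a fixed rate $\nu$. For $K\ge3$ we have not identified the least favourable mixture in Theorem \ref{many}. Finally, the boundary of $Z^*$ grows with calendar time. A boundary that adapts to the observed changes might extend the guarantee in Theorem \ref{main}(c) to all patterns with $N=o(T)$.

\appendix
\section*{Appendix 1}
\subsection*{Preliminaries}
We treat $j=0$ and drop the index. The case $j=1$ follows by exchanging $F_0$ and $F_1$. The constant $C$ may change from line to line, but never depends on a time or a pattern. Extend the observations to $t\le0$ by independent $F_0$ variables, and put
\[
L_{t,i}=\prod_{s=t-i+1}^t\ell(X_s),\qquad W_{t,m}=\sum_{i=1}^mL_{t,i}\quad(0\le m\le\infty).
\]
Then $W_{t,i+m}=W_{t,i}+L_{t,i}W_{t-i,m}$. Under $P_0$ the law of $(L_{t,i})_{i\ge1}$ does not depend on $t$, and $W_{t,\infty}$ has the law of $W$. For $0<\beta<1$, Jensen's inequality gives $E_0\ell^\beta<1$. With $\rho=E_0\ell^{1/2}$, subadditivity of $x^\beta$ then gives
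\begin{equation}\label{moments}
E_0W^\beta<\infty,\qquad E_0(W_{t,\infty}-W_{t,m})^{1/2}\le C\rho^m.
\end{equation}
We also use the fact that $\ell(X)$ is stochastically larger under $F_1$ than under $F_0$.

Shiryaev--Roberts charts with different starting values need not coalesce, but their signals soon agree with high probability. The proof is the splitting argument of Dubins and Freedman (1966). An \emph{initial interval} is a subset of $[0,\infty]$ of the form $[0,x]$ or $[0,x)$.

\begin{lem}\label{forget}
There are $v^*\ge2$ and $C$, depending only on $F_0$ and $F_1$, such that the following holds. Let $b\ge2$ and let $g:[0,\infty]\to(0,b]$ be non-decreasing, with $g(v)\le1+v$ for all $v$ and $g(v)\ge v+1/2$ for $v\le v^*$. Put $v_t=\ell(X_t)g(v_{t-1})$. For every initial interval $H$,
\[
P_0\bigl(1\{v_m\in H\}\text{ depends on }v_0\bigr)\le2\exp\{-m/(C\log b)\}.
\]
\end{lem}
\emph{Proof.} Choose an integer $v^*\ge2$ with $P_0(W\le v^*-1)\ge3/4$. Choose $n\le C\log b$ such that $n\ge2v^*$ and $b^{1/2}\rho^n\le1/4$. For every $v_0$ we have $v_n\le W_{n,\infty}+bL_{n,n}$. So, with probability at least $1/2$, $v_n\le v^*$ for all $v_0$. On the other hand, if the last $2v^*$ likelihood ratios are all at least $1$, then $v_n\ge v^*$ for all $v_0$.

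Let $\varepsilon=\min\{1/2,P_0(\ell\ge1)^{2v^*}\}>0$. Use the first event if $v^*\in H$ and the second if not. With probability at least $\varepsilon$, the inverse image of $H$ under $n$ steps is then $[0,\infty]$ or empty. In every case it is an initial interval. Taking inverse images through $\lfloor m/n\rfloor$ independent blocks bounds the required probability by $(1-\varepsilon)^{\lfloor m/n\rfloor}\le2e^{-\varepsilon m/n}$. \hfill$\square$

\medskip
Apply the lemma to $g(v)=1+\min(v,b)$, where $b\ge v^*$, with starting values $0$ and $W_{0,\infty}$. If $W_{s,\infty}\le b$ for $0\le s<m$, the two values of $v_m$ are $W_{m,m}$ and $W_{m,\infty}$. By \eqref{moments} and stationarity,
\begin{equation}\label{trunc}
P_0(W_{t,m}\in H,\ W_{t,\infty}\notin H)\le Cmb^{-\beta}+2\exp\{-m/(C\log b)\}.
\end{equation}
Take $H=[0,x)$ and $m=\lceil\log^3b\rceil$, and let $b\to\infty$. Since $W_{t,m}<W_{t,\infty}$, this shows that $P_0(W=x)=0$. Therefore $P_0(W\le Q(p))=p$ and $E_0[W;W\le Q(p)]=\Lambda(p)$. The function $\Lambda$ is convex and strictly increasing, with $\Lambda(0+)=0$.

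\subsection*{Proof of Theorem \ref{main}}
Put $c=Q(p)$. Let $P^{(n)}$ correspond to the pattern that is $0$ before time $n$ and $1$ from then on.

\emph{Lower bound.} For $i\le t$, a change of measure gives $E_0[L_{t,i};Z_t=0]=P^{(t-i+1)}(Z_t=0)$. Grouping terms by the change time, we obtain
\begin{equation}\label{average}
\sum_{t=m}^TE_0[W_{t,m};Z_t=0]\le\sum_{n=1}^T\sum_{t\ge n}P^{(n)}(Z_t=0)\le T\,\M^0(Z).
\end{equation}
For $y\in\{0,1\}$ we have $wy\ge cy-(c-w)^+$. Dividing \eqref{average} by $T$ and letting $T\to\infty$ gives $\M^0(Z)\ge cp-E_0(c-W_{0,m})^+$. As $m\to\infty$, the right side tends to $cp-E_0(c-W)^+=\Lambda(p)$. This proves (a).

\emph{False signals.} We show that, for large $t_0$ and every out-of-control period $J$ of every pattern,
\begin{equation}\label{claims}
\sum_{t\in J,\ t\ge t_0}P_\theta(V_t\le c_t)\le\Lambda(p).
\end{equation}
By induction on $t$,
\begin{equation}\label{minimum}
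V_t=\min_{1\le i\le t}\bigl\{W_{t,i}+(t-i+1)^\kappa L_{t,i}\bigr\}.
\end{equation}
In particular, $V_t$ is non-decreasing in each $\ell(X_s)$. If $J$ starts at $n$, it therefore suffices to bound the sum over all $t\ge\max(n,t_0)$ under $P^{(n)}$.

Write $a=t-n+1$. Choose $\beta\in(0,1)$ with $\beta\kappa>1+\eta$, and put $r=E_1\ell^{-\beta}=E_0\ell^{1-\beta}<1$. Markov's inequality and $t\le i(t-i+1)$ give
\begin{equation}\label{cap}
P^{(n)}\Bigl(\min_{i\le a}(t-i+1)^\kappa L_{t,i}\le c\Bigr)\le c^\beta\sum_{i\le a}r^i(t-i+1)^{-\beta\kappa}\le Ct^{-\beta\kappa}.
\end{equation}
The terms of \eqref{minimum} with $i>a$ are at least $L_{t,a}$, and $c_t\le c$. Hence
\begin{equation}\label{late}
P^{(n)}(V_t\le c_t)\le C(r^a+t^{-\beta\kappa}).
\end{equation}

For small $a$ we need a sharper bound. Let $u=\lceil\log^3n\rceil$, and let $n$ be large enough that $u\le n/2$ and $n^\kappa\ge v^*$. On the event $V_t\le c_t<W_{t,\infty}$, let $i$ attain the minimum in \eqref{minimum}. There are three cases.
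\begin{itemize}
\item If $i\le a$, the event in \eqref{cap} occurs.
\item If $a<i<a+u$, then $W_{t-i,\infty}>(t-i+1)^\kappa\ge(n/2)^\kappa$. Each such $W_{t-i,\infty}$ has the in-control law of $W$, so this case has probability at most $Cun^{-\beta\kappa}$.
\item If $i\ge a+u$, then $W_{n-1,u}\le x<W_{n-1,\infty}$, where $x=(c_t-W_{t,a})/L_{t,a}$ is independent of the observations before $n$. By \eqref{trunc} with $b=n^\kappa$, this also has probability at most $Cun^{-\beta\kappa}$.
\end{itemize}
For $a\le u$ we have $c_t\le c_{2n}$. Changing measure on the last $a$ observations now gives
\[
P^{(n)}(V_t\le c_t)\le E_0[L_{0,a};W_{0,\infty}\le c_{2n}]+Cun^{-\beta\kappa}.
\]
The first terms on the right, summed over all $a\ge1$, equal
\[
E_0[W;W\le c_{2n}]=\Lambda\bigl(p(1-(2n)^{-\eta})\bigr)\le(1-(2n)^{-\eta})\Lambda(p),
\]
by convexity. Using \eqref{late} for $a>u$, we find that
\[
\sum_{t\ge n}P^{(n)}(V_t\le c_t)\le(1-(2n)^{-\eta})\Lambda(p)+C\bigl(u^2n^{-\beta\kappa}+r^u+n^{1-\beta\kappa}\bigr).
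\]
The last term is $o(n^{-\eta})$, so \eqref{claims} holds for all $n$ beyond some $n_0$. For $n\le n_0$, the bound \eqref{late} is summable in $t$, and \eqref{claims} holds once $t_0$ is large. Thus $\M^0(Z^*)\le\Lambda(p)$.

\emph{Correct signals.} Consider an in-control period starting at $n$, and a time $t=n+a-1$ in it with $t_0\le t\le T$. Let $g(v)=1+\min(v,b)$, where $b=\max(T^\kappa,v^*)$. The recursion of Lemma \ref{forget}, started from $\infty$ at time $n-1$, is at least $V_t$ at time $t$. Started from $0$, it is at most $W_{t,a}$. Therefore
\[
P_\theta(V_t\le c_t)\ge p(1-t^{-\eta})-2\exp\{-a/(C\log T)\}.
\]
The last term sums to at most $C\log T$ over the period. By \eqref{claims} for the other chart, the expected number of $t\ge t_0$ in the period with $V^1_t\le c^1_t$ is at most $\Lambda_1(p_1)$. Fewer than $t_0$ times are lost at the start. Summing over periods proves (c).

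In particular $\A^0(Z^*)\ge p$. Part (a) and the strict monotonicity of $\Lambda$ now give both equalities in (b). \hfill$\square$

\subsection*{Proof of Proposition \ref{recovery}}
Part (a) uses the change of measure argument of Lai (1998). Let $a=\lfloor(1-\varepsilon)I_0^{-1}\log T\rfloor$, and let $D_n$ be the event that $Z_t=0$ for some $n\le t<n+a$. Then $\sum_nP_1(D_n)\le a\M^0(Z)$, and
\[
P_{\theta(n)}(D_n)\le T^{1-\varepsilon/2}P_1(D_n)+P_0\bigl(1/L_{0,a}>T^{1-\varepsilon/2}\bigr).
\]
The last probability tends to $0$ by the law of large numbers. Averaging over $n\le T$ proves (a).

For (b), put $t=n+a_n-1$. By \eqref{minimum}, $V_t\le W_{t,a_n}+n^\kappa L_{t,a_n}$. The right side converges in law to $W$, again by the law of large numbers, and $c_t\to c$. Finally $P_{\theta(n)}(V^1_t\le c^1_t)\to0$, by \eqref{late} for the other chart. \hfill$\square$

\section*{Appendix 2}
\subsection*{Proof of Theorem \ref{many}}
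Fix $j$, and write $p=p_j$ and $\bar\Lambda=\bar\Lambda_j(p)>0$. Let $\rho<1$ be the largest Hellinger affinity between two of the distributions. For $l\ne j$ put $L^l_i=\prod_{s\le i}(dF_l/dF_j)(X_s)$. By Markov's inequality,
\begin{equation}\label{affinity}
P_j(L^l_i>1)\le\rho^i,\qquad P_l(L^l_i\le1)\le\rho^i.
\end{equation}
For large $u$, the event $D=\{L^l_i\le1\text{ for all }i>u,\ l\ne j\}$ has $P_j(D)\ge p$. Also $E_j[W^{j,e};D]\le u+\sum_{i>u}\rho^i$ for every $e$. Since $\Lambda(W,p)\le E_j[W;D]$, it follows that $\bar\Lambda<\infty$.

\emph{Lower bound.} Consider the patterns that equal $j$ before time $n-d$, pass through $w_d,\dots,w_1$, and equal $l$ from time $n$. They give the analogue of \eqref{average}, summed over $m+d\le t\le T$, with $W_{t,m}$ replaced by the first $m$ terms of $W^{j,e}$ evaluated at $X_t,X_{t-1},\dots$. This inequality is preserved by convex combinations. For any such combination $W$, and $c=Q_W(p)$, we have $cp-E_j(c-W)^+=\Lambda(W,p)$. The proof of Theorem \ref{main}(a) therefore gives $\M^j(Z)\ge\Lambda(W,p)$.

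\emph{Tests on a finite window.} Let $\mathcal E$ be the compact space of infinite words $e=(l;w_1,w_2,\dots)$ with $l\ne j$. Let $P^{e,i}$ be the law of independent observations whose states are $i$ copies of $l$ followed by $w_1,w_2,\dots$. Put
\[
v(u,m)=\min_\varphi\max_{e\in\mathcal E}\sum_{i=1}^uE^{e,i}\varphi,
\]
where $\varphi$ ranges over the $[0,1]$-valued functions of $X_1,\dots,X_m$ with $E_j\varphi=p$. Only finitely many letters of $e$ matter, and these tests form a weak-$*$ compact convex set. So the minimum is attained and a least favourable prior exists. As $m\to\infty$, $v(u,m)$ decreases to a limit $v(u)$. We claim that $v(u)\le\bar\Lambda$.

Let $\mathcal N_m$ be the set of priors $\mu$ on $\mathcal E$ such that $\int\sum_{i\le u}E^{e,i}\varphi\,d\mu\ge v(u)$ for all the tests above. These sets are non-empty, weakly compact and decreasing in $m$. Choose $\mu$ in their intersection. Let $D^i_m$ be the density of $\int P^{e,i}d\mu$ with respect to $P_j$ on the first $m$ observations. By the Neyman--Pearson lemma,
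\[
\Lambda\Bigl(\sum_{i\le u}D^i_m,\,p\Bigr)\ge v(u).
\]
On the other hand, $\sum_{i\le u}D^i_{i+d}$ is bounded by a convex combination of the $W^{j,e}$, namely that obtained by cutting each word after $w_d$. Hence $\Lambda(\sum_{i\le u}D^i_{i+d},p)\le\bar\Lambda$. Each $(D^i_m)_m$ is a non-negative $P_j$-martingale, so the two sums have the same finite almost sure limit as $m,d\to\infty$. For $p<1$, $\Lambda(\cdot,p)$ is continuous under convergence in law, by bounded convergence of the quantiles. The claim follows.

\emph{The signal process.} Let stage $k$ consist of the times $2^{2^{k-1}}<t\le2^{2^k}$. Take $m_k=C2^k$, with the integer $C$ so large that $\rho^C\le1/4$. Choose $u_k<m_k$ tending to infinity slowly enough that $v(u_k,m_k)\le\bar\Lambda+o(1)$, and let $\varphi_k$ be a minimising test. Then
\[
\varepsilon_k=\bigl(v(u_k,m_k)-\bar\Lambda\bigr)^++\sum_{i>u_k}\rho^i+\sum_{k'\ge k}2^{2^{k'}}\rho^{m_{k'}}\to0.
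\]
Choose $k_0$ such that $\varepsilon_k\le\bar\Lambda$ for all $k\ge k_0$. Suppose that the last $m_k$ times up to $t$ all lie in a stage $k\ge k_0$. We then \emph{propose} $j$ at time $t$ with probability
\[
(1-\varepsilon_k/\bar\Lambda)\ \varphi_k\ 1\{L^l_i\le1\text{ for all }u_k<i\le m_k,\ l\ne j\},
\]
evaluated at $X_t,\dots,X_{t-m_k+1}$. At other times we do not propose $j$. Do this for every state, and signal a state when it is the only one proposed.

Consider a period in state $l\ne j$ that starts in stage $k\ge k_0$. Its first $u_k$ times contribute at most $(1-\varepsilon_k/\bar\Lambda)v(u_k,m_k)$ expected proposals of $j$ within stage $k$. By \eqref{affinity}, its next $m_k-u_k$ times contribute at most $\sum_{i>u_k}\rho^i$ within that stage. For every other proposal the whole window lies in the period, so these contribute at most the last sum in $\varepsilon_k$. The total is at most $\bar\Lambda$. A period that starts before stage $k_0$ contributes at most $\varepsilon_{k_0}\le\bar\Lambda$. Hence $\M^j(Z)\le\bar\Lambda$.

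When the window lies within a stage and within a period in state $j$, that state is proposed with probability $p-o(1)$ as $t\to\infty$, by \eqref{affinity}. This excludes $O(N\log T)$ times up to $T$. Proposals of other states cancel a bounded expected number of signals per period. This gives the bound on correct signals. Thus $\A^j(Z)\ge p$, and the lower bound gives $\M^j(Z)=\bar\Lambda$. \hfill$\square$

\section*{Appendix 3}
\subsection*{Proof of Theorem \ref{rate}}
Here constants depend only on $F_0$ and $F_1$, and $\nu$ is small. We use only vectors $\pi$ with $\pi_0,\pi_1\ge\sqrt\nu$, so that $\nu/2\le q_j\le\sqrt\nu/2$. The function $\Psi$ is positively homogeneous, and is non-decreasing and $1$-Lipschitz in each argument.

The processes $U_t/q_0$ and $1/(q_1U_t)$ follow the recursion of Lemma \ref{forget}, for $j=0$ and $j=1$ respectively, with
\[
g(v)=\frac{1+v}{1+q_0q_1v}\le\frac4{\nu^2}.
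\]
Choose $m=\lceil C\log^2(1/\nu)\rceil$ so that the bound in the lemma and $\rho^m$ are both at most $\nu^2$. Write $W^j_m$ for the sum of the first $m$ terms of $W^j$. By \eqref{moments} and $E_jW^j_m=m$,
\begin{equation}\label{Gbounds}
0\le G(\pi)-\sum_jE_j\Psi\Bigl(\pi_j,\frac\nu2W^j_m\Bigr)\le C\nu^2,\qquad G^*\le C\nu m.
\end{equation}

\emph{Lower bound.} Let $\pi^*$ maximise $G$, and take $\pi_j=(1-2\sqrt\nu)\pi^*_j+\sqrt\nu$. Then $G(\pi)\ge(1-2\sqrt\nu)G^*$. Draw $\theta$ from the stationary Markov chain that leaves $j$ with probability $(1-\sqrt\nu)q_j$. Its marginal law is $\pi$ and its rate of changes is $(1-\sqrt\nu)\nu$. It therefore has at most $\nu T$ changes with probability tending to $1$.

Fix $t>m$ and reveal $\theta_{t-m}$ to the signal process. Given this state, the observations up to $t-m$ are independent of the later states and observations. On $[t-m,t]$, the constant pattern $j$ has probability at least $(1-\sqrt\nu)^m\pi_j$. Each of the $m$ patterns with a single change out of $j$ has probability at least $(1-\sqrt\nu)^m\nu/2$. Minimising the loss from these patterns pointwise in the observations shows that the expected loss at $t$ is at least
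\[
(1-\sqrt\nu)^m\sum_jE_j\Psi\Bigl(\pi_j,\frac\nu2W^j_m\Bigr)\ge G^*-C\nu^{3/2}m^2,
\]
by \eqref{Gbounds}. The loss per observation is at most $1$, so the lower bound follows.

\emph{Upper bound.} Start \eqref{soft} from $U_0=0$. Let $\alpha_0$ be the expected loss at time $m$ under $P_0$. For $1\le i\le m$, let $e_1(i)$ be the expected loss at time $m$ when the last $i$ states are $1$ and the others are $0$. Define $\alpha_1$ and $e_0(i)$ symmetrically, starting from $U_0=\infty$. Put $D_j=\sum_{i\le m}e_j(i)$.

In state $1$ the loss is
\[
(1-\lambda)1\{U_t\le\lambda/(1-\lambda)\}+\lambda1\{U_t\le(1-\lambda)/\lambda\}.
\]
It is non-increasing in $U_{t-m}$ and in each later likelihood ratio. Let $t>m$ be the $i$th time of a period in state $1$. The expected loss at $t$ is at most $e_1(i)$ if $i\le m$, by this monotonicity. It is at most $\alpha_1+\nu^2$ if $i>m$, by Lemma \ref{forget}. The same applies to state $0$. There are at most $\nu T/2+1$ periods in each state, so
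\begin{equation}\label{risk}
\limsup_T\mathbf R_T(Z^\pi)\le\max(\alpha_0,\alpha_1)+\nu^2+\frac\nu2(D_0+D_1).
\end{equation}

Set $\theta_0=0$, and give each pattern on $[1,m]$ a weight with one factor $q_j$ for every change out of state $j$. Sum weight times likelihood ratio against $P_0$ over the patterns ending in $0$, and over those ending in $1$. Call the sums $A_m$ and $B_m$. They satisfy
\[
A_t=A_{t-1}+q_1B_{t-1},\qquad B_t=\ell(X_t)(q_0A_{t-1}+B_{t-1}),\qquad (A_0,B_0)=(1,0).
\]
Thus $B_m/A_m$ is the chart started from $0$. The signal in \eqref{soft} selects the smallest of $B_m$, $A_m$ and $\lambda(A_m+B_m)$, so the weighted sum of its expected losses is $E_0\Psi(A_m,B_m)$.

The patterns with at most one change contribute $\alpha_0+q_0D_1$ to this sum. They contribute $1$ to $A_m$ and $q_0W_{m,m}$ to $B_m$. The other patterns have total weight at most $Cq_0m^2\sqrt\nu$. By the Lipschitz property,
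\[
\alpha_0+q_0D_1\le E_0\Psi(1,q_0W^0)+Cq_0m^2\sqrt\nu.
\]
Multiply by $\pi_0$ and add the symmetric inequality:
\begin{equation}\label{weighted}
\pi_0\alpha_0+\pi_1\alpha_1+\frac\nu2(D_0+D_1)\le G^*+C\nu^{3/2}m^2.
\end{equation}

Since $\ell(X_1)$ has no atoms, $\alpha_0$ and $\alpha_1$ are continuous in $\pi$. If they are equal for some $\pi$ in our range, choose that $\pi$. Otherwise one of them, say $\alpha_j$, is the larger throughout, and we choose $\pi_j=1-\sqrt\nu$. In both cases
\[
(1-\sqrt\nu)\max(\alpha_0,\alpha_1)\le\pi_0\alpha_0+\pi_1\alpha_1.
\]
Combining \eqref{Gbounds}, \eqref{risk} and \eqref{weighted} completes the proof. \hfill$\square$

\section*{Appendix 4}
\subsection*{Proof of Theorem \ref{compare}}
There are $0<\delta<d$ such that $\log\ell(X_1)$ lies in each of $[\delta,d]$ and $[-d,-\delta]$ with positive probability, under both distributions.

(a) If $h_t$ is bounded, a fixed number of steps in $[-d,-\delta]$ brings the chart to $0$. Then $P_1(R_t=0)$ is bounded away from zero for large $t$, and $\M^0(Z)=\infty$.

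Let $h_t\to\infty$, and put $S_t=\sup_{i\ge1}\log L_{t,i}$. We first show that
\begin{equation}\label{agree}
P_0\bigl(1\{R_t\le k\}\ne1\{S_t\le k\}\bigr)\to0.
\end{equation}
In one direction, $R_t\le\max(0,S_t,R_0+\log L_{t,t})$, and $\log L_{t,t}\to-\infty$ in probability. In the other, fix $u$ and start a CUSUM chart with no upper boundary from $0$ at time $t-u$. With probability tending to $1$ it stays below $h_{t-u}$ until time $t$, and then $R_t\ge\max_{i\le u}\log L_{t,i}$. Letting $u\to\infty$ gives \eqref{agree}.

Hence $\A^0(Z)=p$, where $p=P_0(S_0\le k)$. We have $0<p<1$, because the random walk $\log L_{0,i}$ drifts to $-\infty$ and can take positive steps. Use \eqref{agree} in \eqref{average}, and let first $T$ and then $m$ tend to infinity. With $c=Q_0(p)$, this gives
\begin{align}
\M^0(Z)&\ge E_0[W_{0,\infty};S_0\le k]\label{cusumbound}\\
&\ge\Lambda_0(p)+E_0[(W_{0,\infty}-c)^+;S_0\le k].\nonumber
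\end{align}
For any $n$, the walk has positive probability of staying in $[-2d,0]$ for $n$ steps and never exceeding $0$ afterwards. On that event $S_0\le k$ and $W_{0,\infty}\ge ne^{-2d}$. So the last expectation is positive.

(b) Let $Y_s=\sqrt2B_s-s$, where $B$ is a standard Brownian motion. Under $P_0$ we may take $\log L_{0,i}=Y_{iI}$. As $I\to0$, almost surely
\[
IW_{0,\infty}\to\Gamma=\int_0^\infty e^{Y_s}\,ds,\qquad S_0\to\sup_sY_s.
\]
The supremum is standard exponential. So is $1/\Gamma$ (Dufresne, 1990; see also Pollak and Siegmund, 1985). The quantile function of $\Gamma$ is therefore $1/\log(1/u)$, and the first two limits follow.

The Green function of $Y$, started at $0$ and killed at $k$, is $\min(1,e^{-x})-e^{-k}$ for $x<k$. From $x$, the probability of never reaching $k$ is $1-e^{x-k}$. By \eqref{cusumbound}, Fatou's lemma and the Markov property,
\[
\liminf I\,\M^0(Z)\ge\int_{-\infty}^k\bigl(\min(1,e^{-x})-e^{-k}\bigr)e^x(1-e^{x-k})\,dx=k-\frac p2.
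\]

(c) Fix $(R^L_{t-2},R^U_{t-2})=(r,r')$, where $0\le r\le r'\le h$. Put $x=\ell(X_{t-1})$ and $y=\ell(X_t)$, and write $[z]=\min\{\max(z,0),h\}$. Apart from a null set, the chart signals
\[
1\ \text{ if }\log y>k_L-[r+\log x],\qquad 0\ \text{ if }\log y<h-k_U-[r'+\log x],
\]
and is otherwise silent. A randomised rule based on $(x,y)$ has a probability of a correct signal and of a false signal for each of the four values of $(\theta_{t-1},\theta_t)$. The possible vectors of these eight probabilities form a convex set.

Suppose that no rule strictly improves all eight probabilities of the chart. By the separating hyperplane theorem, there are $a_1,\dots,a_8\ge0$, not all zero, such that the chart maximises $E_0[g_11\{Z_t=1\}+g_01\{Z_t=0\}]$, where
\[
g_1=y(a_1+a_2x)-(a_3+a_4x),\qquad g_0=(a_5+a_6x)-y(a_7+a_8x).
\]
For Lebesgue almost every $(x,y)$, the chart must then select the largest of $g_1$, $g_0$ and $0$. Both square brackets equal $0$ for all small $x$, and $h$ for all large $x$.

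If $h<k_L+k_U$, continuity forces $g_1=0$ on $y=e^{k_L}$ for small $x$, and on $y=e^{k_L-h}$ for large $x$. Since $g_1$ is affine in each variable, it vanishes on both lines and hence everywhere. The same argument applies to $g_0$. If $h=k_L+k_U$, it applies to $g_1-g_0$. In either case all the $a_i$ are zero, a contradiction.

So some rule strictly improves all eight probabilities. Those of the chart are continuous in $(r,r')$, and this rule remains better by a fixed margin in a neighbourhood. Finitely many such neighbourhoods cover the compact set of pairs $(r,r')$. Let $Z'_t$ apply the rule of the first neighbourhood that contains $(R^L_{t-2},R^U_{t-2})$, and let $\varepsilon$ be the smallest margin. Conditioning on $X_1,\dots,X_{t-2}$ proves (c). \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Chow, C. K. (1970). On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory} 16, 41--46.

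Dubins, L. E. and Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.} 37, 837--848.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. \emph{Scand. Actuar. J.} 1990, 39--79.

Fris\'en, M. and de Mar\'e, J. (1991). Optimal surveillance. \emph{Biometrika} 78, 271--280.

Gafni, T., Iyengar, G. and Zeevi, A. (2026). The cost of learning under multiple change points. arXiv:2602.11406.

Gandy, A. and Lau, F. D.-H. (2013). Non-restarting cumulative sum charts and control of the false discovery rate. \emph{Biometrika} 100, 261--268.

Golubev, G. K. (2000). On filtering for a hidden Markov chain under square performance criterion. \emph{Probl. Inf. Transm.} 36, 213--219.

Grincevi\v{c}ius, A. K. (1974). On the continuity of the distribution of a sum of dependent variables connected with independent walks on lines. \emph{Theory Probab. Appl.} 19, 163--168.

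Khasminskii, R. and Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. \emph{Stochastic Process. Appl.} 63, 1--10.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.

Lau, F. D.-H. and Gandy, A. (2012). Optimality of non-restarting CUSUM charts. arXiv:1205.1937.

Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.

Marano, S. and Sayed, A. H. (2020). Decision-making algorithms for learning and adaptation with application to COVID-19 data. arXiv:2012.07844.

Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.} 14, 1379--1387.

Page, E. S. (1954). Continuous inspection schemes. \emph{Biometrika} 41, 100--115.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.

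Pollak, M. and Siegmund, D. (1985). A diffusion process and its applications to detecting a change in the drift of Brownian motion. \emph{Biometrika} 72, 267--280.

Pollak, M. and Tartakovsky, A. G. (2009). Optimality properties of the Shiryaev--Roberts procedure. \emph{Statist. Sinica} 19, 1729--1739.

Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the Shiryaev--Roberts procedure for detecting a change in distribution. \emph{Ann. Statist.} 38, 3445--3457.

Roberts, S. W. (1966). A comparison of some control chart procedures. \emph{Technometrics} 8, 411--430.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 22--46.

Tajer, A. (2026). Pollak's minimax quickest change detection: non-asymptotic optimality. arXiv:2608.29491.
\par\endgroup

\end{document}
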